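# Reinforcement Learning in POMDPs Without Homing

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that an agent in an unknown connected POMDP can obtain the optimal average reward along a single trajectory, with no resets. Their algorithms simulate resets by means of a homing strategy. We give a short, self-contained proof that uses no resets, exact or approximate. The agent runs the finite plan with the best record so far, and occasionally tries another. The analysis rests on one fact, which we derive directly from connectivity: some plan does well from *every* state. We also prove their finite time guarantee, which is exponential in the horizon time and independent of the number of states, and we remove its dependence on the homing time.

## 1 Introduction

We study an agent that is placed in an unknown partially observable Markov decision process (POMDP) and can never restart it. Even-Dar, Kakade and Mansour (2005), henceforth EKM, proved that one algorithm obtains the optimal average reward, with probability 1, in every connected POMDP. They also gave an algorithm with a convergence rate that does not involve the number of states. We reprove both results, keeping their numbers, as Theorems 4.1 and 4.5.

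The original proofs estimate the values of all policies from a common belief state. This calls for a homing strategy, a contraction argument to amplify it, bounds on the bias and variance of the estimates, and a schedule that balances homing, exploration and exploitation. The proofs also use the existence of a strategy that is optimal from every initial belief, which EKM state without proof.

Our starting point is that the values need not be estimated. Suppose that one plan earns more than $\mu$ per step wherever it starts. Its record is then eventually above $\mu$, so a greedy agent only selects plans whose records are above $\mu$. Such a record may say nothing about the future. It does, however, consist of rewards that the agent has actually collected, and the theorem asks for nothing else. Apart from elementary counting, our proof of Theorem 4.1 needs only the strong law of large numbers for martingales. The existence of an optimal strategy becomes a corollary.

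Several ingredients have appeared before. Greedy selection with rare exploration is the method of de Farias and Megiddo (2006) for finitely many experts in a reactive environment. Poland and Hutter (2005) treat countably many experts through a regret analysis of a perturbed leader algorithm. Ryabko and Hutter (2008) obtain optimal average reward over countable classes of environments that satisfy a stability condition. For a known POMDP and a given initial belief, Chatterjee et al. (2022) show that finite memory suffices for near optimal play. Our Lemma 3.1 adapts the covering argument that Katznelson and Weiss (1982) use for the ergodic theorem.

Our second algorithm is a variant of Exp4 (Auer et al., 2002). High probability bounds without forced exploration are due to Neu (2015), and Kozuno et al. (2021) prove such bounds on trees of histories. The recursion that implements the algorithm appears in Farina et al. (2022). What we add here is the observation that these methods make homing unnecessary, together with an analysis by a single supermartingale. None of the results mentioned in this introduction is assumed below.

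## 2 Preliminaries

A POMDP has finite sets $S$, $A$ and $O$ of states, actions and observations. Taking action $a$ in state $s$ produces an observation and a reward $r\in[0,1]$ according to $Q(\cdot|s,a)$, and a next state according to $P(\cdot|s,a)$. The agent knows $A$ and $O$, and sees its observations and rewards. The POMDP is *connected* if from each state, each other state can be reached with positive probability by some strategy. Following EKM, we regard the reward as encoded in the observation. Remark 4.4 shows that Theorem 4.1 does not need this convention.

A *history* is a finite sequence of action-observation pairs, and a *strategy* maps histories to actions. An algorithm may toss coins, and it becomes a strategy once they are fixed. Write $R_t^\pi(B)$ for the expectation of $\frac1t\sum_{i\le t}r_i$ when $\pi$ starts from a state, or a distribution over states, $B$. Define

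$$v_t=\sup_{\pi,s}R_t^\pi(s),\qquad R^*=\inf_{t\ge1}v_t .$$

Whenever we condition on the past, we include the hidden states up to the current one. Given the past, the continuation of a strategy is a strategy started from the current state.

We use two standard facts, the second only in Section 4.2.

* **Strong law.** If $Y_1,Y_2,\dots$ are uniformly bounded and adapted to a filtration $(\mathcal F_i)$, then $\frac1n\sum_{i\le n}(Y_i-E[Y_i|\mathcal F_{i-1}])\to0$ with probability 1 (see Azuma, 1967).
* **Maximal inequality.** A nonnegative supermartingale that starts at 1 ever reaches $1/\delta$ with probability at most $\delta$ (Ville, 1939).

Cut time into blocks of $t$ steps. Under any strategy, the average reward in a block has conditional expectation at most $v_t$. Applying the strong law for each $t$, we see that every strategy, and hence every algorithm, satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{i=1}^Tr_i\le R^*\quad\text{with probability 1.}\tag{1}$$

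By Fatou's lemma, also $\limsup_t R_t^\pi(B)\le R^*$ for all $\pi$ and $B$.

Call $\pi^*$ *optimal* if $R_t^{\pi^*}(B)\to R^*$ for every $B$. Corollary 4.3 shows that such a strategy exists, so $R^*$ is exactly the optimal average reward of EKM. An integer $\tau\geq 1$ is an *$\epsilon$-horizon time* of $\pi^*$ if $|R^*-R_t^{\pi^*}(B)|\le\epsilon$ for all $B$ and all $t\ge\tau$.

## 3 Profitable Plans

The definition of $R^*$ only promises a high reward from a favorable state, and the agent cannot tell when it is in one. It can, however, gamble that it is, and quit as soon as its rewards fall behind. A lost gamble costs a constant, while a won gamble can be made to pay for as long as we like.

**Definition 3.1** *A **tree** is a finite decision tree of depth at least one that takes an action at each internal node, branches on the observation, and stops at a leaf. A **plan** $\sigma$ is a nonempty finite list of trees, and $|\sigma|$ is their largest depth. To **run** $\sigma$ is to follow one of its trees, chosen uniformly at random. The plan is **$\mu$-profitable** if, from every state, the total reward $G$ and the number of steps $N$ of a run satisfy $E[G-\mu N]>0$.*

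There are countably many plans. We first show that the chance of staying ahead for $m$ steps does not vanish as $m$ grows.

**Lemma 3.1** *Let $0\le\lambda<R^*$ and $m\ge1$. There are a state $s$ and a strategy $\pi$ such that, when $\pi$ starts from $s$,*

$$\Pr[\,r_1+\dots+r_k>\lambda k\ \text{ for all }1\le k\le m\,]>\frac{R^*-\lambda}2 .$$

**Proof:** Let $\beta$ be the supremum of this probability over $s$ and $\pi$. Follow any strategy from any state, and call time $i$ *good* if $r_i+\dots+r_{i+k-1}>\lambda k$ for all $1\le k\le m$. Conditioning on the past shows that each time is good with probability at most $\beta$.

Cut time into consecutive intervals, from left to right. At a good time, cut off one step. At any other time, cut off an interval of at most $m$ steps whose average reward is at most $\lambda$. The intervals contained in $[1,n]$ miss fewer than $m$ of its steps, so

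$$\sum_{i=1}^n(r_i-\lambda)\le\#\{\text{good }i\le n\}+m .$$

Take expectations, and then the supremum over the strategy and the state. This gives $n(R^*-\lambda)\le n(v_n-\lambda)\le n\beta+m$. Letting $n\to\infty$, we get $\beta\ge R^*-\lambda$. □

**Lemma 3.2** *In a connected POMDP there is a $\mu$-profitable plan for every $0\le\mu<R^*$.*

**Proof:** Fix $\lambda\in(\mu,R^*)$. By connectivity, for each pair of states $(s',s)$ we can fix an action sequence, possibly empty, that leads from $s'$ to $s$ with positive probability. Let $d$ be the largest of the lengths and $\alpha>0$ the smallest of the probabilities.

Given $m$, take $s$ and $\pi$ from Lemma 3.1. The plan guesses the current state $s'$ uniformly and executes the sequence for $(s',s)$. It then follows $\pi$, from the empty history, for $k$ steps. Here $k\geq1$ is the first time at which $\pi$ has earned at most $\lambda k$, or $m$ if that comes sooner.

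In every run, the first $k-1$ steps of $\pi$ earn at least $\lambda(k-1)$, and $N\le d+k$. Hence $G\ge\lambda N-d-1$. From any initial state, $\pi$ starts in $s$ with probability at least $\alpha/|S|$, and it then lasts $m$ steps with probability at least $(R^*-\lambda)/2$. Therefore

$$E[G-\mu N]\ \ge\ (\lambda-\mu)E[N]-d-1\ \ge\ (\lambda-\mu)\,\frac{\alpha(R^*-\lambda)}{2|S|}\,m-d-1,$$

which is positive for large $m$. □

## 4 Reinforcement Learning without Homing

We give two algorithms, each of which takes only $A$ and $O$ as input. Both work in rounds, and each round begins in whatever state the previous one ended. The first algorithm establishes the main theorem.

**Theorem 4.1** *There is an algorithm whose average reward $\frac1T\sum_{i=1}^Tr_i$ converges to $R^*$ with probability 1, in every connected POMDP and from every initial state.*

### 4.1 Greedy Policy Search

Fix a sequence $\sigma_1,\sigma_2,\dots$ in which every plan occurs infinitely often and $|\sigma_j|\le j$. The second condition can be met by inserting one-step plans. The *score* of a plan that has been tried is the total reward of its runs divided by their total number of steps.

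> **Algorithm 1: Greedy Policy Search**
>
> For rounds $n=1,2,\dots$:
> * If $n=j^3$ for an integer $j$, *explore*: run $\sigma_j$.
> * Otherwise, *exploit*: run a plan of highest score among those tried so far.

The next lemma is a deterministic statement about a single trajectory.

**Lemma 4.2** *Let $\mu\in[0,1]$. Suppose that at the start of every round from $n_0$ on, some plan has score at least $\mu$. Then there is a number $c$ such that $\sum_{i=1}^Tr_i\ge\mu T-2T^{2/3}-c$ for all $T$.*

**Proof:** Call a round *charged* if it explores or precedes $n_0$. Let the *debt* of a plan $\sigma$ be the sum of $\mu-r_i$ over the steps spent running it so far. A run, finished or not, raises this debt by at most $|\sigma|$. An uncharged run starts with score at least $\mu$, that is, with debt at most 0.

Let $n_\sigma$ count the charged runs of $\sigma$ begun by time $T$. Counting from its last uncharged run, if there is one, we see that the debt of $\sigma$ at time $T$ is at most $(1+n_\sigma)|\sigma|$. The first run of any plan explores, so every plan tried has $n_\sigma\ge1$. Summing the debts,

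$$\mu T-\sum_{i=1}^Tr_i\ \le\ 2\sum_\sigma n_\sigma|\sigma|\ \le\ c+2\sum_{j^3\le T}j\ \le\ c+2T^{2/3}.$$

Here $c$ accounts for the rounds before $n_0$, and we used that at most $T$ rounds have begun. □

**Proof of Theorem 4.1:** By (1), it suffices to show, for each rational $\mu\in[0,R^*)$, that the lower limit of the average reward is at least $\mu$ with probability 1. Let $\sigma$ be a $\mu$-profitable plan. It is run infinitely often. The profits $G-\mu N$ of its runs are bounded and, as $S$ is finite, their expectations given the past exceed a positive constant. By the strong law their sum tends to infinity with probability 1. Thus the score of $\sigma$ eventually stays above $\mu$, and Lemma 4.2 applies. □

**Corollary 4.3** *Every connected POMDP has an optimal strategy, and that strategy has an $\epsilon$-horizon time for every $\epsilon>0$.*

**Proof:** By Fubini's theorem, we can fix the coins of Algorithm 1 so that the conclusion of Theorem 4.1 still holds from each of the finitely many states. For the resulting strategy $\pi^*$, bounded convergence gives $R_t^{\pi^*}(s)\to R^*$ for each $s$. By linearity the convergence is uniform in $B$. □

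**Remark 4.4** Theorem 4.1 also holds for arbitrary reward distributions on $[0,1]$, with strategies that depend measurably on the rewards. Allow each tree to branch on the rewards rounded down to some finite number of binary digits. There are still countably many plans, and only Lemma 3.2 needs a change. Under the law of $\pi$ started from $s$, each of its first $m$ decisions agrees, outside an event of arbitrarily small probability, with one that reads finitely many digits. All inequalities in Lemma 3.1 are strict. So, with enough digits, that lemma holds for the rounded rewards and a strategy that reads only them and the observations. Apply the stopping rule to the rounded rewards. The true rewards are at least as large, so the bound on $G$ is unchanged.

### 4.2 A Weight Based Algorithm

Algorithm 1 tries plans one at a time, and there are doubly exponentially many trees of a given depth. To obtain a singly exponential rate, we let each history inform all the trees that could have produced it. Let $L=\max(2,|A||O|)$.

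**Theorem 4.5** *There is an algorithm with the following guarantee in every connected POMDP. Let $\epsilon>0$ and $0<\delta<1$, let $\tau$ be an $\epsilon$-horizon time of an optimal strategy, and put $C=L^\tau+4+\ln(1/\delta)$. With probability greater than $1-\delta$,*

$$\frac1T\sum_{i=1}^Tr_i\ \ge\ R^*-\epsilon-\frac{4CL^4}{T^{1/5}}\qquad\text{for all }T\ge1 .$$

*In particular, the average reward is at least $R^*-2\epsilon$ at all times $T\ge(4CL^4/\epsilon)^5$. The first $T$ steps take $O(LT)$ arithmetic operations.*

Thus the number of steps and the running time are polynomial in $|A|$, $|O|$, $1/\epsilon$ and $\log(1/\delta)$, and exponential in $\tau$. The number of steps in EKM depends on the homing time $K_H$ as well.

Let $\Pi_t$ be the set of trees with all leaves at depth $t$. We identify a leaf with the history leading to it, and write $h\in\pi$ if $h$ is a leaf of $\pi$. Positive weights $w(h)$ on the histories of length $t$ determine a distribution $q$ on $\Pi_t$ and numbers $p(h)>0$ by

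$$q(\pi)\ \propto\ \prod_{h\in\pi}w(h),\qquad p(h)=\sum_{\pi\ni h}q(\pi).$$

> **Algorithm 2: Weight Based**
>
> For phases $t=1,2,\dots$:
> * Set $K=L^t$, $\eta=K^{-2}$, and $w(h)=1$ for every history $h$ of length $t$.
> * Repeat for $K^4$ rounds:
>   1. Draw a tree from $q$ and follow it. Let $h$ be the leaf reached, and let the *loss* $\ell(h)$ be 1 minus the average reward along $h$.
>   2. Divide $w(h)$ by $1+\eta\,\ell(h)/p(h)$.

The *shortfall* of a set of steps is the sum of $R^*-\epsilon-r_i$ over them.

**Lemma 4.6** *Let $t\ge\tau$. With probability at least $1-\delta e^{-t}$, every initial segment of phase $t$ has shortfall at most $tL^{3t}(4+\ln(1/\delta))$.*

**Proof:** Let $\pi^*\in\Pi_t$ be the optimal strategy cut off after $t$ steps. From every state, its expected loss is at most $\ell^*=1-R^*+\epsilon$.

Consider a round that reaches $h$ and changes $q$ to $q'$. Write $p=p(h)$ and $x=\eta\ell(h)$, and let $I$ be the indicator of $h\in\pi^*$. The weight of $\pi^*$ is divided by $1+Ix/p$, and the total weight of all trees is multiplied by $1-px/(p+x)$. Hence

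$$(1+x)\frac{q(\pi^*)}{q'(\pi^*)}=\Big(1+\frac{Ix}p\Big)\Big(1+\frac{(1-p)x^2}{p+x}\Big)\le1+\frac{Ix}p+\frac{\eta^2}p.\tag{2}$$

Condition on the past, and let $s$ be the state at the start of the round. The round reaches $h$ with probability $p(h)\Pr[h|s]$, where $\Pr[h|s]$ is the probability that the actions of $h$, taken from $s$, produce its observations. So

$$E\Big[\frac{Ix}p\Big]=\eta\sum_{h\in\pi^*}\Pr[h|s]\,\ell(h)\le\eta\ell^*,\qquad E\Big[\frac1p\Big]=\sum_h\Pr[h|s]=|A|^t\le K .$$

The right side of (2) therefore has conditional expectation at most $\exp(\eta\ell^*+\eta^2K)$. Let $\ell_i$ be the loss in round $i$ of the phase, and $q_n$ the distribution after $n$ rounds. Then

$$M_n=\frac{q_0(\pi^*)}{q_n(\pi^*)}\;e^{-n(\eta\ell^*+\eta^2K)}\prod_{i=1}^n(1+\eta\ell_i)$$

is a nonnegative supermartingale with $M_0=1$. With probability at least $1-\delta e^{-t}$, it stays below $e^t/\delta$.

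On this event, take logarithms. We have $\ln(1+\eta\ell_i)\ge\eta\ell_i-\eta^2$ and $q_n(\pi^*)\le1$. Also $-\ln q_0(\pi^*)=\ln|\Pi_t|\le t|O|^t\ln|A|\le K$. Thus, for every $n\le K^4$,

$$\sum_{i=1}^n(\ell_i-\ell^*)\le n\eta(K+1)+\frac{K+t+\ln(1/\delta)}\eta\le K^3\big(3+\ln(1/\delta)\big),$$

where the last step uses $t+1\le K$. Round $i$ has shortfall $t(\ell_i-\ell^*)$, and an unfinished round adds at most $t$. □

The algorithm never needs to list the trees.

**Lemma 4.7** *Phase $t$ can be carried out with $O(L^t)$ arithmetic operations at its start and $O(L)$ per step.*

**Proof:** Store $Z(h)=w(h)$ for histories of length $t$. For each shorter history $g$, store

$$Z(g)=\sum_{a\in A}\prod_{o\in O}Z(g(a,o)),$$

where $g(a,o)$ is $g$ extended by $(a,o)$. Filling this table takes $O(L^t)$ operations.

By distributivity, $Z(g)$ is the total weight of all subtrees that can be attached at $g$. A subtree drawn in proportion to its weight begins with action $a$ with probability $\prod_oZ(g(a,o))/Z(g)$. Given $a$, its own subtrees are independent and are again drawn in proportion to their weights. We may therefore draw each action only when it is needed, and $p(h)$ is the product of the $t$ probabilities used. An update changes $Z$ only at $h$ and its $t$ proper prefixes, each at cost $O(L)$. □

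**Proof of Theorem 4.5:** Since $\sum_{t\ge1}e^{-t}<1$, the bound of Lemma 4.6 holds for all $t\ge\tau$ with probability greater than $1-\delta$. A phase $t<\tau$ has only $tL^{4t}\le L^\tau\,tL^{3t}$ steps. So, on this event, every initial segment of every phase $t$ has shortfall at most $CtL^{3t}$.

In phase 1 we have $T\le L^4$, and the claim is trivial. If step $T$ lies in phase $u\ge2$, then

$$\tfrac u2L^{4u-4}\ \le\ T\ \le\ 2uL^{4u}\ \le\ L^{5u}.$$

The shortfall of the first $T$ steps is therefore at most

$$\sum_{t\le u}CtL^{3t}\ \le\ 2CuL^{3u}\ \le\ 4CL^{4-u}\,T\ \le\ 4CL^4\,T^{4/5},$$

which is the stated bound. The running time follows from Lemma 4.7, because all the tables up to phase $u$ cost $O(L^u)=O(LT)$. □
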